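\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\RA}{{\mathrm{RA}}}
\newcommand{\low}{{\mathrm{low}}}
\newcommand{\high}{{\mathrm{high}}}
\newcommand{\test}{{\mathrm{test}}}
\newcommand{\calib}{{\mathrm{cal}}}
\newcommand{\full}{{\mathrm{full}}}
\DeclareMathOperator{\Cover}{Cover}
\DeclareMathOperator*{\argmax}{argmax}

\title{Optimal Prediction Sets for Counterfactual Decisions:\\ A Short Proof via Break-Even Prices}
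\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When actions determine which outcome occurs, a cautious agent can form one prediction set per action and choose the action with the best worst case. \citet{zheng2026} showed that this loses nothing against direct risk-averse optimization, under either policy-coupled or universal coverage, and that the optimal sets are governed by a single multiplier. Their proof finds the multiplier through the subdifferential of a dual function.

We give a short, self-contained proof of this theorem, in both its deterministic and randomized forms. The equivalences come from one cycle of four maps. The multiplier is written down directly: each coverage level $p$ at a feature value $x$ has a \emph{break-even price} $B(x,p)$, and the multiplier is the $(1-\alpha)$-quantile of $B(X,U)$ for an independent uniform $U$. No dual problem or derivative is needed. The same construction shortens the proof of finite-sample coverage for the associated conformal procedure.
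\end{abstract}

\section{Introduction}

\subsection{Coverage, decisions, and optimal prediction sets}

A treatment or a marketing offer must be chosen before its effect is seen, and the choice determines which potential outcome is observed. A risk-averse agent wants a policy together with a level of utility that the policy delivers with high probability. Prediction sets supply both. The agent attaches a set of plausible outcomes to each action, selects the action whose worst plausible outcome is best, and reports that worst-case utility.

\citet{zheng2026}, extending the single-outcome theory of \citet{kiyani2025}, prove that this recipe is optimal when the sets are well designed. Their main result, which we call the \emph{optimality theorem}, has two halves. The first says that optimizing over sets is equivalent to optimizing over policies and utility certificates, whether coverage is required for the induced policy alone or for all policies. The second identifies the optimal sets. They are utility superlevel sets, and the coverage assigned to each feature value $x$ maximizes $\theta(x,s)+\beta^*s$ over $s\in[0,1]$. Here $\theta(x,s)$ is the best utility that can be certified with conditional probability $s$, and $\beta^*$ is a constant.

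\paragraph{The role of duality.} The difficult step is to find $\beta^*$. The function $\theta(x,\cdot)$ need not be concave or continuous, so the maximizers jump as the multiplier varies, yet their mean has to equal $1-\alpha$. The existing proof minimizes a dual function and computes its subdifferential. We ask:

\begin{quote}
\emph{Can the optimal prediction sets, including their multiplier, be obtained directly, without analyzing a dual problem?}
\end{quote}

\subsection{Preview of results}

Our main contribution is a direct proof of the optimality theorem (Theorem~\ref{thm:main}). Its statement comprises the three theorems of \citet[Section~3]{zheng2026} and their randomized versions in Appendix~A of that paper.

The idea is to study a continuous quantity in place of the jumping maximizers. Fix a level $p$, and subtract the best value of $\theta(x,s)+\beta s$ over $s\le p$ from its best value over $s\ge p$. This gap is continuous and nondecreasing in $\beta$, and its sign tells on which side of $p$ the maximizers lie. Let $B(x,p)$ be its first zero. When $p$ is drawn uniformly, the two inequalities satisfied by a $(1-\alpha)$-quantile of $B$ show that the means of the smallest and largest maximizers bracket $1-\alpha$. Mixing the two maximizers then solves the problem.

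The complete proof occupies Appendices~\ref{app:inv}--\ref{app:main}. We also prove the two other theorems in the main text of \citet{zheng2026}: minimax optimality for fixed sets (Proposition~\ref{prop:minimax}) and finite-sample coverage (Theorem~\ref{thm:cov}). Theorem~\ref{thm:main} does not depend on them.

\subsection{Related work}

The framework and the theorems reproved here are due to \citet{zheng2026}. The reduction to an allocation of conditional coverage goes back to \citet{kiyani2025}, who solve the allocation problem by convex duality. For an expected-loss analogue, \citet{wang2026} use normal integrands and Fenchel--Rockafellar duality, and arrive at the same bracketing condition. For several reliability levels, \citet{farzaneh2026} use Aumann integrals, measurable selection and strong duality. These last two characterizations assume non-atomic features. The first map in our cycle, from a certificate to its conditional reliability, also appears in \citet{farzaneh2026}, and the other three appear in \citet{zheng2026}.

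Allocation under one integral constraint is a classical subject \citep{zahl1963}. The sufficiency of pointwise Lagrangian maximization is the argument of \citet{everett1963}, and thresholding at a quantile with randomized ties is that of \citet{neyman1933}. In optimal search, multipliers are found without duality by proving that the extreme maximizers are monotone, identifying their one-sided limits, and passing those limits through the integral \citep{wagner1974,stone1975}. Our proof belongs to this tradition. Its contribution is the gap function, whose continuity replaces these limit arguments and whose sign also settles measurability.

The first parameter value at which a label enters a set is the score used in nested conformal prediction \citep{gupta2022}. \citet{wang2025} take that parameter to be a Lagrange multiplier and interpret the score as a price of coverage, and \citet{zhu2026} use multiplier-valued scores for risk-averse calibration. Our $B$ is an analogue indexed by coverage levels, which we use to prove existence at the population level. The finite-sample argument combines such a score with weighted conformal prediction \citep{tibshirani2019,lei2021} and the weighted rank inequality of \citet{harrison2012}, which we reprove.

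\section{The framework for counterfactual decisions}
\label{sec:setup}

This section recalls the setting of \citet{zheng2026}. There are features $X\in\cX$, a finite action set $\cA$, and potential outcomes $Y(a)\in\cY$ for $a\in\cA$. The utility $u\colon\cA\times\cY\to\RR$ is bounded and measurable, with a fixed upper bound $u_{\max}$. We fix $\alpha\in(0,1)$ and a regular conditional law of each $Y(a)$ given $X$.

To treat both versions of the theory together, we let every rule be a measurable function of an input $W$. In the \emph{deterministic} version, $W=X$. In the \emph{randomized} version, $W=(X,\Xi)$, where $\Xi\sim\mathrm{Unif}(0,1)$ is independent of the features and potential outcomes. We write $x$ for the feature part of an input $w$. In both versions, the law of $Y(a)$ given $W=w$ is its law given $X=x$.

\subsection{Risk-averse objective}

The direct problem ranges over policies $\pi(w)\in\cA$ and functions $\eta(w)\le u_{\max}$:
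\begin{equation}\tag{RA-DPO}\label{dpo}
\text{maximize}~~\EE[\eta(W)]\quad\text{subject to}~~\PP\big(u(\pi(W),Y(\pi(W)))\ge\eta(W)\big)\ge1-\alpha.
\end{equation}
A function $\eta$ meeting the constraint is a \emph{utility certificate} for $\pi$.

\subsection{Prediction sets and their coverage}

Prediction sets $C(w,a)\subseteq\cY$ induce a max--min policy and a worst-case utility,
\[
\pi_\RA(w;C)\in\argmax_{a\in\cA}\inf_{y\in C(w,a)}u(a,y),\qquad
\nu_\RA(w;C)=\max_{a\in\cA}\inf_{y\in C(w,a)}u(a,y).
\]
The infimum of $u$ over an empty set is $u_{\max}$, and ties are broken measurably. Measurability of $C$ means that these infima and the sets $\{(w,y):y\in C(w,a)\}$ are measurable. With
\[
\Cover(C,\pi)=\PP\big(Y(\pi(W))\in C(W,\pi(W))\big),
\]
the design problems under \emph{policy-coupled} and \emph{universal} coverage are, respectively,
\begin{align}
&\text{maximize}~~\EE[\nu_\RA(W;C)]\quad\text{subject to}~~\Cover(C,\pi_\RA(\cdot;C))\ge1-\alpha,\tag{RA-CPO-1}\label{cpo1}\\
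&\text{maximize}~~\EE[\nu_\RA(W;C)]\quad\text{subject to}~~\Cover(C,\pi)\ge1-\alpha\text{ for all }\pi.\tag{RA-CPO-2}\label{cpo2}
\end{align}

The following result motivates the max--min policy. Take $W=X$ and fix $C$. Let $\cF(C)$ be the set of laws $P$ of $(X,\{Y(a)\}_{a\in\cA})$ under which $C$ has policy-coupled coverage. Let $\nu(\pi,P)$ be the supremum of $\EE_P[\eta(X)]$ over utility certificates for $\pi$ under $P$.

\begin{prop}[\citealp{zheng2026}]\label{prop:minimax}
If $\cF(C)\ne\varnothing$, then $\pi_\RA(\cdot;C)$ maximizes $\inf_{P\in\cF(C)}\nu(\pi,P)$ over all policies $\pi$.
\end{prop}

The original point-mass argument is already elementary. Appendix~\ref{app:minimax} condenses it, with no claim of novelty.

\section{Optimal prediction sets without duality}
\label{sec:opt}

We now introduce the two ingredients of the proof and state the theorem. Section~\ref{sec:inv} converts between utility thresholds and coverage levels, and Section~\ref{sec:price} constructs the multiplier.

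\subsection{Utility thresholds and coverage levels}
\label{sec:inv}

For $t\in(0,1]$, define the upper conditional quantile
\[
\gamma(x,t,a)=\sup\big\{z\in\RR:\PP(u(a,Y(a))\le z\mid X=x)\le1-t\big\}.
\]
Set $\gamma(x,0,a)=u_{\max}$ and $\theta(x,t)=\max_{a\in\cA}\gamma(x,t,a)$. Both functions take values in $[\inf u,u_{\max}]$. Everything else we need about them follows from the standard inversion property of quantiles, proved in Appendix~\ref{app:inv}.

\begin{lemma}[Quantile inversion]\label{lem:inv}
For $t\in[0,1]$ and $v\le u_{\max}$,
\begin{equation}\label{eq:inv}
v\le\gamma(x,t,a)\quad\Longleftrightarrow\quad t\le\PP\big(u(a,Y(a))\ge v\mid X=x\big).
\end{equation}
Consequently:
\begin{itemize}
\item[(a)] $\gamma$ and $\theta$ are measurable in $(x,t)$, and nonincreasing and upper semicontinuous in $t$.
\item[(b)] Given $X=x$, the set $\{y:u(a,y)\ge\gamma(x,t,a)\}$ contains $Y(a)$ with probability at least $t$. The infimum of $u(a,\cdot)$ over this set is $\gamma(x,t,a)$.
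\end{itemize}
\end{lemma}

An \emph{allocation} is a rule $t(w)\in[0,1]$. It defines the prediction sets
\[
C_t(w,a)=\{y\in\cY:u(a,y)\ge\gamma(x,t(w),a)\},
\]
which are measurable by Lemma~\ref{lem:inv}. The fourth and last problem ranges over allocations:
\begin{equation}\tag{RA-CPO-2$'$}\label{alloc}
\text{maximize}~~\EE[\theta(X,t(W))]\quad\text{subject to}~~\EE[t(W)]\ge1-\alpha.
\end{equation}

\subsection{The multiplier as a quantile of break-even prices}
\label{sec:price}

For $\beta\ge0$, the function $s\mapsto\theta(x,s)+\beta s$ is upper semicontinuous. It therefore attains a maximum on every closed subinterval of $[0,1]$, and over $[0,1]$ it has a smallest maximizer $t_\low(x,\beta)$ and a largest maximizer $t_\high(x,\beta)$. For $p\in[0,1)$, define the \emph{gap}
\begin{equation}\label{eq:gap}
\Delta_\beta(x,p)=\max_{p\le s\le1}\{\theta(x,s)+\beta(s-p)\}-\max_{0\le s\le p}\{\theta(x,s)+\beta(s-p)\}.
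\end{equation}
If coverage is rewarded at price $\beta$, the gap compares the best move upward from $p$ with the best move downward. The next lemma, proved in Appendix~\ref{app:price}, gives the price at which they break even.

\begin{lemma}[Break-even price]\label{lem:price}
The function $\beta\mapsto\Delta_\beta(x,p)$ has a smallest zero $B(x,p)\in[0,\infty)$. For every $\beta\ge0$,
\begin{equation}\label{eq:price}
p<t_\low(x,\beta)\ \Longrightarrow\ B(x,p)<\beta,\qquad\quad
p\le t_\high(x,\beta)\ \Longleftrightarrow\ B(x,p)\le\beta.
\end{equation}
The functions $B$, $t_\low(\cdot,\beta)$ and $t_\high(\cdot,\beta)$ are measurable.
\end{lemma}

Let $U\sim\mathrm{Unif}(0,1)$ be independent of $X$, and define
\begin{equation}\label{eq:beta}
\beta^*=\inf\big\{\beta\ge0:\PP(B(X,U)\le\beta)\ge1-\alpha\big\}\in[0,\infty).
\end{equation}
Theorem~\ref{thm:main} is the optimality theorem of \citet{zheng2026} with this explicit multiplier. Its proof is in Appendix~\ref{app:main}.

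\begin{theorem}[Optimality theorem]\label{thm:main}
The following hold for any distribution of $X$.
\begin{itemize}
\item[(i)] \emph{Equivalence.} In each of the deterministic and randomized versions, \ref{dpo}, \ref{cpo1}, \ref{cpo2} and \ref{alloc} have the same optimal value, and an optimal solution of any one yields an optimal solution of every other. In particular, if $t$ solves \ref{alloc}, then $C_t$ solves \ref{cpo2}; every solution of \ref{cpo2} solves \ref{cpo1}; and if $C$ solves \ref{cpo1}, then $(\pi_\RA(\cdot;C),\nu_\RA(\cdot;C))$ solves \ref{dpo}.

\item[(ii)] \emph{Randomized optimum.} There is a constant $c\in[0,1]$ such that
\[
t^*(x,\xi)=\begin{cases}t_\low(x,\beta^*),&\xi\le c,\\ t_\high(x,\beta^*),&\xi>c\end{cases}
\]
satisfies $\EE[t^*(X,\Xi)]=1-\alpha$ and solves the randomized \ref{alloc}.

\item[(iii)] \emph{Deterministic optimum.} Suppose that $\theta(x,s)+\beta^*s$ has a unique maximizer $g(x,\beta^*)$ for almost every $x$. Then $\EE[g(X,\beta^*)]=1-\alpha$, the allocation $g(\cdot,\beta^*)$ solves the deterministic \ref{alloc}, and
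\[
C^*(x,a)=\{y\in\cY:u(a,y)\ge\gamma(x,g(x,\beta^*),a)\}
\]
solves the deterministic \ref{cpo1} and \ref{cpo2}.
\end{itemize}
\end{theorem}

The original form of (iii) assumes uniqueness for every $\beta\ge0$, which includes $\beta^*$.

\paragraph{Summary of the simplification.} For (i), \citet{zheng2026} establish three separate two-way equivalences, supported by a pointwise optimality result. Here one cycle suffices. For (ii), their Appendix~B.6 shows that the dual function is convex and coercive, computes both one-sided derivatives of its integrand by subsequence arguments, and differentiates under the expectation. It then applies a normal-cone optimality condition, with $\beta^*=0$ as a separate case. Here those steps are replaced by the intermediate value theorem and the single chain of inequalities~\eqref{eq:chain}.

\section{Finite-sample coverage of the conformal sets}
\label{sec:conf}

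The two lemmas apply equally to a fitted model. We use this to prove coverage for the PC-RACP procedure of \citet[Section~4]{zheng2026}.

\paragraph{Data and fitted quantities.} We condition on the training and learning folds, which provide fitted conditional outcome laws and a policy $\hat a$. Compute $\hat\gamma$ and $\hat\theta$ from the fitted laws. Let $\hat g(x,\beta)$ maximize $\hat\theta(x,s)+\beta s$, and put $h(x,\beta)=\hat\theta(x,\hat g(x,\beta))$.

The calibration triples $(X_i,A_i,Y_i)$, $i\le n$, are i.i.d.\ and independent of the test unit $(X_\test,\{Y_\test(a)\}_{a\in\cA})$, which is drawn from the population. Each $X_i$ has the law of $X$, and $A_i\sim\pi_b(\cdot\mid X_i)$ for a known behavior policy with $\pi_b(\hat a(x)\mid x)>0$. Given $(X_i,A_i)=(x,a)$, the outcome $Y_i$ has the law of $Y(a)$ given $X=x$. Set
\[
\omega_i=\frac{\ind\{A_i=\hat a(X_i)\}}{\pi_b(\hat a(X_i)\mid X_i)},\qquad
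\omega_\test=\frac1{\pi_b(\hat a(X_\test)\mid X_\test)},\qquad
T=\omega_\test+\sum_{i=1}^n\omega_i.
\]

\paragraph{Calibration.} With $x=X_\test$ and $K(\beta)=\sum_{i\le n}\omega_i\ind\{u(A_i,Y_i)\ge h(X_i,\beta)\}$, define
\begin{align*}
\beta^\calib&=\inf\{\beta\ge0:K(\beta)\ge(1-\alpha)T\},\\
\beta^\full(y)&=\inf\big\{\beta\ge0:K(\beta)+\omega_\test\ind\{u(\hat a(x),y)\ge h(x,\beta)\}\ge(1-\alpha)T\big\}.
\end{align*}
The procedure returns
\[
\hat C(x,a)=\begin{cases}
\{y:u(a,y)\ge h(x,\beta^\calib)\},&a=\hat a(x),\\
\{y:u(a,y)\ge\hat\gamma(x,\hat g(x,\beta^\calib),a)\},&a\ne\hat a(x).
\end{cases}
\]
For finite $\cY$, the variant $\hat C^\full$ replaces $\beta^\calib$ by $\beta^\full(y)$ in the first line and by $\max_{y'}\beta^\full(y')$ in the second.

We fix three conventions that the original description leaves implicit. The function $\hat g$ is the largest maximizer. If no $\beta$ meets a calibration constraint, the multiplier is $\infty$ and the corresponding thresholds are $-\infty$. Ties in $\pi_\RA$ are resolved in favor of $\hat a$.

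\begin{theorem}\label{thm:cov}
For $C=\hat C$ and for $C=\hat C^\full$, the action $A=\pi_\RA(X_\test;C)$ satisfies
\[
\PP\big(Y_\test(A)\in C(X_\test,A)\big)\ge1-\alpha.
\]
Moreover, the two constructions return the same set for the action $\hat a(X_\test)$.
\end{theorem}

The proof is in Appendix~\ref{app:cov}. The coverage bound is due to \citet{zheng2026}. The last assertion sharpens their inclusion between these two sets to an equality, so enumerating labels does not shrink the set for the learned action.

\section*{Discussion}

The optimality theorem rests on two uses of quantiles. Conditional quantiles of utility turn certificates into coverage levels, and a marginal quantile of break-even prices distributes coverage across feature values. The second step depends on having one constraint, and hence a scalar multiplier. We do not obtain a corresponding simplification for the vector multipliers of \citet{zhu2026} and \citet{farzaneh2026}.

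\appendix

\section{Technical proofs}

\subsection{Proof of Lemma~\ref{lem:inv}}
\label{app:inv}

\begin{proof}
Work conditionally on $X=x$, and write $Z=u(a,Y(a))$. For $t=0$, both sides of~\eqref{eq:inv} hold. For $t>0$,
\[
v\le\gamma(x,t,a)\iff\PP(Z\le z)\le1-t\text{ for all }z<v\iff\PP(Z<v)\le1-t,
\]
which is~\eqref{eq:inv}.

By~\eqref{eq:inv}, each superlevel set $\{(x,t):\gamma(x,t,a)\ge v\}$ is measurable, and its section at $x$ is a closed interval starting at $0$ (or is empty, if $v>u_{\max}$). This gives (a) for $\gamma$, and hence for the finite maximum $\theta$.

Taking $v=\gamma(x,t,a)$ in~\eqref{eq:inv} gives the coverage claim in (b). The infimum $m$ in (b) satisfies $\gamma(x,t,a)\le m\le u_{\max}$. The coverage claim gives $\PP(Z\ge m)\ge t$, so $m\le\gamma(x,t,a)$ by~\eqref{eq:inv}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:price}}
\label{app:price}

\begin{proof}
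Both maxima in~\eqref{eq:gap} are $1$-Lipschitz in $\beta$. The first is nondecreasing and the second is nonincreasing, so $\Delta_\beta(x,p)$ is continuous and nondecreasing in $\beta$. Also,
\[
\Delta_0(x,p)=\theta(x,p)-u_{\max}\le0,\qquad
\Delta_\beta(x,p)\ge\theta(x,1)+\beta(1-p)-u_{\max}\xrightarrow[\beta\to\infty]{}\infty.
\]
By the intermediate value theorem and continuity, there is a smallest zero $B(x,p)$.

The gap is positive exactly when no maximizer of $\theta(x,s)+\beta s$ lies in $[0,p]$, and nonnegative exactly when some maximizer lies in $[p,1]$. Therefore
\begin{align*}
p<t_\low(x,\beta)&\iff\Delta_\beta(x,p)>0\implies B(x,p)<\beta,\\
p\le t_\high(x,\beta)&\iff\Delta_\beta(x,p)\ge0\iff B(x,p)\le\beta.
\end{align*}
This proves~\eqref{eq:price}. The three equivalences also reduce the measurability claims to measurability of $\Delta_\beta$ in $(x,p)$. That holds because a maximum over $[l,r]$ in~\eqref{eq:gap} equals the supremum over the points $l+q(r-l)$ with $q\in\mathbb{Q}\cap[0,1]$: every $s\in[l,r]$ is a limit of such points $s_k\le s$, and $\theta(x,s_k)\ge\theta(x,s)$.
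\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
\textbf{Step 1: one cycle.} Each of the following maps sends feasible points to feasible points without lowering the objective.
\begin{itemize}
\item \emph{\ref{dpo} to \ref{alloc}.} Given $(\pi,\eta)$, let
\[
t(w)=\PP\big(u(\pi(w),Y(\pi(w)))\ge\eta(w)\mid X=x\big).
\]
Then $\EE[t(W)]\ge1-\alpha$, and $\eta(w)\le\gamma(x,t(w),\pi(w))\le\theta(x,t(w))$ by~\eqref{eq:inv}.

\item \emph{\ref{alloc} to \ref{cpo2}.} Given $t$, take $C_t$. By Lemma~\ref{lem:inv}(b), $\nu_\RA(w;C_t)=\theta(x,t(w))$, and every action has coverage at least $t(w)$ given $W=w$. Hence every policy has coverage at least $\EE[t(W)]\ge1-\alpha$.

\item \emph{\ref{cpo2} to \ref{cpo1}.} Keep $C$, since $\pi_\RA(\cdot;C)$ is one of the policies.

\item \emph{\ref{cpo1} to \ref{dpo}.} Take $(\pi_\RA(\cdot;C),\nu_\RA(\cdot;C))$. Whenever the realized outcome is covered, its utility is at least $\nu_\RA(W;C)$.
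\end{itemize}
The maps form a cycle, so the four optimal values coincide and each map preserves optimality. This proves (i).

\textbf{Step 2: exact mean.} Write $B=B(X,U)$. By~\eqref{eq:price} and the definition~\eqref{eq:beta} of $\beta^*$ as a quantile,
\begin{equation}\label{eq:chain}
\begin{aligned}
\EE[t_\low(X,\beta^*)]&=\PP\big(U<t_\low(X,\beta^*)\big)\le\PP(B<\beta^*)\le1-\alpha\\
&\le\PP(B\le\beta^*)=\PP\big(U\le t_\high(X,\beta^*)\big)=\EE[t_\high(X,\beta^*)].
\end{aligned}
\end{equation}
We can thus choose $c\in[0,1]$ with
\[
\EE[t^*(X,\Xi)]=c\,\EE[t_\low(X,\beta^*)]+(1-c)\,\EE[t_\high(X,\beta^*)]=1-\alpha.
\]

\textbf{Step 3: optimality.} Let $t$ be any feasible randomized allocation. Since $t^*(w)$ maximizes $\theta(x,s)+\beta^*s$ for every $w$,
\[
\EE[\theta(X,t^*(W))]-\EE[\theta(X,t(W))]\ \ge\ \beta^*\big(\EE[t(W)]-(1-\alpha)\big)\ \ge\ 0.
\]
This proves (ii). Under the hypothesis of (iii), $t^*(X,\Xi)=g(X,\beta^*)$ almost surely. The deterministic allocation $g(\cdot,\beta^*)$ then has mean $1-\alpha$ and is optimal among all randomized allocations, hence among deterministic ones. Part (i) gives the optimality of $C^*$.
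\end{proof}

\subsection{Proof of Proposition~\ref{prop:minimax}}
\label{app:minimax}

\begin{proof}
The set $S=\{x:C(x,\pi_\RA(x;C))\ne\varnothing\}$ is nonempty because $\cF(C)$ is. Put $v=\inf_{x\in S}\nu_\RA(x;C)$. Outside $S$ we have $\nu_\RA=u_{\max}\ge v$. Under every $P\in\cF(C)$, the function $\nu_\RA$ is a certificate for $\pi_\RA$, so $\nu(\pi_\RA,P)\ge v$.

Now fix any $\pi$ and any $x\in S$. For each $a$, choose $y_a\in C(x,a)$, or any $y_a\in\cY$ if that set is empty. The point mass $P$ at $(x,\{y_a\}_{a\in\cA})$ belongs to $\cF(C)$, and $\nu(\pi,P)=u(\pi(x),y_{\pi(x)})$ because $\alpha<1$. Taking the infimum over these choices gives $\inf_{P\in\cF(C)}\nu(\pi,P)\le\nu_\RA(x;C)$. As $x\in S$ was arbitrary, the left side is at most $v$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cov}}
\label{app:cov}

\begin{proof}
\textbf{Step 1: a score.} Let $\hat B$ be the break-even price of the fitted model. By~\eqref{eq:price}, $\hat g(x,\beta)=\PP(\hat B(x,U)\le\beta)$, which is nondecreasing and right-continuous in $\beta$. Hence $h(x,\cdot)$ is nonincreasing. It is also right-continuous, because $h(x,\beta)=\max_s\{\hat\theta(x,s)+\beta s\}-\beta\hat g(x,\beta)$. The score $R(x,y)=\inf\{\beta\ge0:u(\hat a(x),y)\ge h(x,\beta)\}\in[0,\infty]$ therefore satisfies
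\[
u(\hat a(x),y)\ge h(x,\beta)\iff R(x,y)\le\beta,\qquad\beta\in[0,\infty].
\]
From now on, let $x=X_\test$ and $R_i=R(X_i,Y_i)$. A label $y$ is excluded from $\hat C(x,\hat a(x))$ exactly when $K(\beta)\ge(1-\alpha)T$ for some $\beta<R(x,y)$. For such $\beta$ the extra term in the definition of $\beta^\full(y)$ vanishes, so the same condition describes exclusion from $\hat C^\full(x,\hat a(x))$. The two sets are thus equal, and both exclude $y$ exactly when
\begin{equation}\label{eq:miss}
\sum_{i=1}^n\omega_i\ind\{R_i<R(x,y)\}\ge(1-\alpha)T.
\end{equation}

\textbf{Step 2: the induced action.} In either construction, let $\beta_0$ be the multiplier used for the actions $a\ne\hat a(x)$. If $\beta_0=\infty$, their sets equal $\cY$ and cannot fail to cover. Otherwise, the worst-case utility of $\hat a(x)$ is at least $h(x,\beta_0)=\max_a\hat\gamma(x,\hat g(x,\beta_0),a)$. By Lemma~\ref{lem:inv}(b) for the fitted model, no other action does better, so $\pi_\RA$ selects $\hat a(x)$. It therefore suffices to show $\PP(E)\le\alpha$, where $E$ is the event that~\eqref{eq:miss} holds for $y=Y_\test(\hat a(X_\test))$.

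\textbf{Step 3: symmetry.} Using fresh randomness, draw $A_{n+1}\sim\pi_b(\cdot\mid X_\test)$. Set $X_{n+1}=X_\test$ and $Y_{n+1}=Y_\test(A_{n+1})$, and define $\omega_{n+1}$ and $R_{n+1}$ as for the calibration units. The pairs $(\omega_i,R_i)$, $i\le n+1$, are i.i.d.\ with $\EE[\omega_i]=1$. With sums running over $1,\dots,n+1$, let
\[
M_i=\Big\{\sum_j\omega_j\ind\{R_j<R_i\}\ge(1-\alpha)\sum_j\omega_j\Big\}.
\]
If any $M_i$ occurs, let $k$ have the smallest score among such indices. Then
\[
\sum_i\omega_i\ind_{M_i}\le\sum_i\omega_i\ind\{R_i\ge R_k\}\le\alpha\sum_i\omega_i.
\]
The outer inequality is trivial if no $M_i$ occurs. Taking expectations and using symmetry gives $\EE[\omega_{n+1}\ind_{M_{n+1}}]\le\alpha$.

When $\omega_{n+1}\ne0$, we have $A_{n+1}=\hat a(X_\test)$ and $\omega_{n+1}=\omega_\test$, so $M_{n+1}$ and $E$ coincide. Finally, $E$ is determined by the calibration data, $X_\test$ and the test potential outcomes, and $\omega_{n+1}$ has conditional mean one given these. Hence
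\[
\PP(E)=\EE[\omega_{n+1}\ind_E]=\EE[\omega_{n+1}\ind_{M_{n+1}}]\le\alpha.\qedhere
\]
\end{proof}

\end{document}
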